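# ONE LEVEL IN FOUR: ERROR CORRECTION ACROSS NOISE LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion samplers use denoisers at many noise levels, and neighboring levels carry overlapping information. We ask whether this overlap can repair levels that are missing or wrong. We answer the question in the fixed energy model on the $d$ dimensional hypercube, where level $k$ flips exactly $k$ coordinates. Fix an integer $f\ge1$. Suppose that at most $f$ of every $4f+1$ consecutive levels answer adversarially, at unknown positions, while the others, including the few noisiest, are polynomially accurate. Then every target can be sampled in polynomial time, given the mass of its even points, which no denoiser reveals. With $f$ adversarial levels in every $4f$, no number of queries suffices. For missing levels the corresponding threshold is one half. The main tool recomputes logarithmically many cleaner denoisers from two adjacent noisier ones. It also shows that $\Theta(d/\log d)$ well placed levels are necessary and sufficient for sampling at polynomial cost.

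## 1 INTRODUCTION

A diffusion model is a family of denoisers, one for each noise level. The usual sampling guarantees add up the errors of these denoisers, so they say nothing once a constant fraction of the levels is badly wrong. Yet all the denoisers describe the same target, and one might hope to check them against each other.

How many levels can fail before sampling becomes impossible? The question arises from the radial budget of Anonymous (2026). That paper studies noise that flips an exact number of bits. It shows that neighboring levels are informative about overlapping ranges of random codebooks, and it uses the overlap to limit what a sampler can learn. We ask whether the overlap is also redundancy in the sense of coding theory, and for every target.

Two features of the model stand in the way. At one query point, different levels average over disjoint sets, so a lost answer cannot be interpolated from its neighbors. Moreover, even a reliable level is accurate only on typical noisy inputs. Elsewhere it may describe a fictitious target with perfect internal consistency, and a repair procedure will query such inputs without recognizing them.

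Our main tool is a *reconstruction theorem*. Two adjacent levels, queried at many points near $x$, determine the denoisers at $x$ for a run of cleaner levels (Theorem 3). Together with a new sampler, it gives three results.

- **An exact fault threshold.** A sampler can tolerate $f$ faulty and $s$ missing levels in every window of length $4f+2s+1$. It cannot when the windows are one level shorter (Theorem 2).

- **The optimal number of levels.** With $R$ evaluations and accuracy $1/R$, sampling every target requires $\Theta(d/\log R)$ distinct levels. This holds from polynomial to exponential $R$ (Corollary 6).

- **A nearly linear sampler.** When all levels are reliable, $O(d\log d)$ evaluations suffice for every target (Theorem 4). At polynomially small denoising error, the evaluation lower bound of Anonymous (2026) is therefore tight up to logarithms.

The lower bound on the number of levels adapts the random codebook argument of Xun & Price (2026) and Anonymous (2026). To our knowledge, the fault threshold and all three upper bounds are new.

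## 2 MODEL AND COST

Let $V=\{-1,+1\}^d$ with $d\ge4$, and put $h=\lfloor d/2\rfloor$. Write $x^j$ for $x$ with coordinate $j$ flipped. The shell $H_k(x)$ consists of the $B_k=\binom dk$ points at Hamming distance $k$ from $x$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between statements, and $\delta\in(0,1/2)$.

The target is any probability measure $\nu$ on $V$. Flipping a uniformly random set of $k$ coordinates of $Y\sim\nu$ gives the law
$$P_k(x)=w_k(x)/B_k,\qquad w_k(x)=\nu(H_k(x)).$$
The denoiser at level, or radius, $k$ is $m_k(x)=\mathbb E[Y\mid Y\in H_k(x)]$. If $w_k(x)=0$, it takes the null value $m^0_k(x)=(1-2k/d)x$. We often use the equivalent flip probabilities
$$r_{k,j}(x)=\frac{1-x_jm_k(x)_j}{2},\qquad r_k(x)\in[0,1]^d,\qquad \sum_j r_{k,j}(x)=k. \tag{1}$$
Since $m_0(x)=x$, $m_{d-k}(x)=m_k(-x)$ and $P_{d-k}(x)=P_k(-x)$, the interface needs only the radii $1,\dots,h$. Responses are clipped to $[-1,1]^d$.

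**Definition 1 (Sound, missing and faulty radii).** Radius $k$ is $\varepsilon$ *sound* if there is a function $\mathrm{err}_k$ with $\mathbb E_{X\sim P_k}\mathrm{err}_k(X)\le\varepsilon$ such that every response $\widehat m$ to a query $(x,k)$ satisfies
$$\mathbb E\big[\|\widehat m-m_k(x)\|_2/\sqrt d\ \big|\ \text{the past}\big]\le \mathrm{err}_k(x).$$
A *missing* radius gives no response. Any other radius is *faulty*. Faulty responses are arbitrary and may depend on the whole past. The sampler is not told which radii are faulty.

The $(p,\varepsilon)$ accuracy of Anonymous (2026) bounds the $p$th moment of the same normalized error, so it implies $\varepsilon$ soundness.

One number is invisible in this model. Call a point even if it has an even number of negative coordinates. Every shell lies in one parity class, so reweighting the two classes by positive factors changes no denoiser. **All samplers therefore receive $\nu(\text{even})$ as input.** An error in this input adds at most the same amount to the total variation error. For random codebooks of positive rate, the value $1/2$ is exponentially accurate with high probability.

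An evaluation is one response at one point and one radius. The cost of bridging the radii from $\ell$ to $k<h$ will depend on
$$\Gamma(\ell,k)=\sum_{i=\ell}^k\gamma_i,\qquad \gamma_i=\log\frac{d^2}{i(d-2i)}.$$
The weight $\gamma_i$ is bounded when $i/d$ stays in a compact subset of $(0,1/2)$. In general,
$$\log 8\le\gamma_i\le2\log d,\qquad \sum_{i=1}^{h-1}\gamma_i\le 2\log\frac{d^d}{d!}\le 2d. \tag{2}$$

## 3 SAMPLING WITH MISSING AND FAULTY LEVELS

Fix integers $f,s\ge0$ with $t=2f+s\ge1$. Call an interface *admissible at length $W$* if the following hold.

- Every $W$ consecutive radii include at most $f$ faulty radii and at most $s$ missing radii.
- The remaining radii are $\varepsilon$ sound, and they include the $2t$ largest radii.

**Theorem 2 (Exact fault threshold).** *Let $d\ge8t$.*

*(a) Suppose $\varepsilon\le(d^t/\delta)^{-C}$. One algorithm, running in time $(d^t/\delta)^C$, samples every target within total variation $\delta$ from every interface admissible at length $2t+1$.*

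*(b) Suppose $d$ is even and $\varepsilon=2^{1-d/4}$. There are two targets, supported on disjoint sets of even points, and one deterministic interface that is admissible at length $2t$ for both. Every algorithm has total variation error at least $1/2$ on one of them, however many queries it makes.*

For fixed $t$ and $\delta$ and large $d$, the accuracy in (b) is better than (a) requires. Taking $s=0$ gives the threshold of one quarter for faults. Taking $f=0$ gives one half for missing radii.

Some trust at the top is unavoidable. For even $d$, no shell of radius below $h$ contains both $y$ and $-y$. Only radius $h$ can then reveal the weights of a target supported on these two points.

Part (a) rests on the next two theorems.

**Theorem 3 (Reconstruction from adjacent radii).** *Let $1\le\ell<k<h$ and $N=d\,e^{\Gamma(\ell,k)}/\delta$. There is a randomized procedure that answers a query $(x,\ell)$ in time $N^C$, using nonadaptive queries to radii $k$ and $k+1$ only. For every target, if these two radii are $N^{-C}$ sound, then its answers make radius $\ell$ $\delta$ sound.*

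**Theorem 4 (Sampling from sound radii).** *If all radii are $\varepsilon$ sound, every target can be sampled in polynomial time, with at most $\lceil\frac d2\log\frac d\delta\rceil+d$ evaluations and total variation error at most $\delta+\varepsilon d\log d$.*

The accuracy required here is optimal up to the logarithm (Remark 12). Combining the two theorems allows windows of varying length.

**Corollary 5 (Variable windows).** *Let $t_1,\dots,t_h\ge0$ be known integers with $\ell+2t_\ell\le h$. Suppose that, for each $\ell$, the radii $\ell,\dots,\ell+2t_\ell$ include $f_\ell$ faulty and $s_\ell$ missing radii with $2f_\ell+s_\ell\le t_\ell$. Put*
$$N=\frac d\delta\,\exp\Big(\max_\ell\Gamma(\ell,\ell+2t_\ell-1)\Big).$$
*If the other radii are $N^{-C}$ sound, every target can be sampled within total variation $\delta$ in time $N^C$.*

*Proof.* Split the window of $\ell$ into the $t_\ell+1$ disjoint groups
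$$\{\ell\},\ \{\ell+1,\ell+2\},\ \dots,\ \{\ell+2t_\ell-1,\ell+2t_\ell\}.$$
Discard the groups containing a missing radius. At least $2f_\ell+1$ remain, so a strict majority of them consist of sound radii.

Given a query $(x,\ell)$, each remaining group casts a vote. The singleton votes with its own response. Each pair votes by Theorem 3 at accuracy $\delta/(2d^3)$. Return the coordinatewise median.

In each coordinate the median lies between two sound votes. Its Euclidean error is therefore at most the sum of the errors of the sound votes. This makes every radius $\delta/(2d^2)$ sound. Apply Theorem 4 with $\delta/2$. □

On a compact range of $\ell/d$ inside $(0,1/2)$, windows of length $O(\log d)$ still have polynomial cost. Faults may thus come in logarithmically long bursts there.

If the missing radii can be chosen, almost all radii can be dropped.

**Corollary 6 (Optimal number of levels).** *Let $d$ be large and $d^C\le R\le2^d$. Consider sets of radii from which every target can be sampled within total variation $1/4$, using $R$ evaluations, whenever those radii are $1/R$ sound. The smallest such set has $\Theta(d/\log R)$ elements.*

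*Proof.* Let $C_1$ be the constant of Theorem 3 and put $\Lambda=(\log R)/(2C_1)$. Start with $k_0=h-1$. Let $k_{a+1}$ be the largest radius $\ell<k_a$ with $\Gamma(\ell,k_a)>\Lambda$, stopping when there is none. Keep the pairs $\{k_a,k_a+1\}$. The intervals $[k_{a+1},k_a]$ cover each radius at most twice, so (2) allows at most $1+4d/\Lambda$ pairs.

Every dropped radius $\ell$ has some $k_a>\ell$ with $\Gamma(\ell,k_a)\le\Lambda$. Theorem 3 makes it $1/(8d^2)$ sound at cost $(8d^3)^{C_1}\sqrt R$ per query. Theorem 4 with $\delta=1/8$ then uses at most $R$ evaluations, provided $C$ is large enough.

Conversely, $L$ values $\log B_k$ leave a gap of length at least $(d-1)\log2/(L+1)$ in $[0,(d-1)\log2]$. Lemma 13 bounds every such gap by $O(\log R)$. □

Lemma 13 also shows that the exponential in Theorem 3 is necessary. Dropping the radii $\ell,\dots,k-1$ creates a gap of length $\log(B_k/B_{\ell-1})$. For $k\le qd$ with fixed $q<1/2$, this is at least a constant multiple of $\Gamma(\ell,k)$.

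## 4 WHY TWO ADJACENT LEVELS SUFFICE

### 4.1 From means to masses

Denoisers are conditional means, so they do not report the shell masses $w_k$. Two adjacent radii recover ratios of masses through
$$w_{k+1}(z)\,r_{k+1,j}(z)=w_k(z^j)\big(1-r_{k,j}(z^j)\big). \tag{3}$$
Both sides equal $\nu(H_{k+1}(z)\cap H_k(z^j))$, which we call the flow on the edge $\{z,z^j\}$. On each component of the graph of edges with appreciable flow, (3) determines the masses up to one common factor.

### 4.2 From masses to cleaner levels

Let $A$ average a function over the $d$ neighbors of a point. For fixed $y$, the indicators $\chi_i$ of the shells $H_i(y)$ satisfy
$$d\,A\chi_i=(i+1)\chi_{i+1}+(d-i+1)\chi_{i-1}. \tag{4}$$
This recurrence has second order in the radius, like a wave equation. Two consecutive radii determine the radius $g$ steps below them, with coefficients of total size at most $3^g$. The exact formula involves about $d^g$ points. Random sampling reduces this to $e^{O(g)}$ times a polynomial in $d$ and the inverse accuracy.

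### 4.3 Finding the true component

Responses at atypical points can create fictitious components, and no local consistency check removes them. We use the fact that, below the middle radius, a random flip is more likely to move away from $y$ than toward it.

Grow a tree of random flips from $x$. For every $y\in H_\ell(x)$, the leaves at distance $k$ from $y$ win a recursive majority vote. Disjoint sets cannot both win. Hence nearly all of the posterior mass at $(x,\ell)$ is represented in one component, and the vote identifies that component. The sum rule in (1) then removes its unknown factor.

### 4.4 From denoisers to samples

Sampling needs a starting point, but no $P_k$ need be close to uniform. We run a random walk on $x$ while maintaining a guess for its distance from the hidden sample. After responses are projected onto the constraints (1), the guess $k$ has drift exactly $1-2k/d$, even when the response is nonsense. A wrong guess is therefore pulled toward a correct one. Once the two agree, the sampler removes one flip at a time.

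### 4.5 Why the threshold is one quarter

Two targets with disjoint supports can have identical denoisers at every even radius (Lemma 11). An adversary can answer half of the odd radii according to each target. The interface is then equally close to both, and wrong about either on only a quarter of the radii.

## 5 RELATED WORK

Xun & Price (2026) proved that Gaussian diffusion sampling with polynomially many queries needs $\widetilde\Omega(\sqrt d)$ distinct levels. Their informal discussion of spherical noise suggests a lower bound of order $d/\log d$. Anonymous (2026) defined the fixed energy band model and proved that random codebooks need $\Omega(d/(\log d+p\log(1/\varepsilon)))$ evaluations. That paper gives no sampler. Chen & Wang (2026) compare Gaussian, uniform and masked diffusion on similar codebooks.

Chen et al. (2026) and Wang & Zhang (2026) attain $\widetilde O(\sqrt d)$ Gaussian evaluations. The latter also reconstruct scores between selected levels, which is the closest precedent for Theorem 3. Their method fits polynomials in the noise level at a fixed point, which disjoint shells do not allow. Both papers require small error uniformly or on average over levels.

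**Table 1: Three uses of neighboring noise levels.**

| | Anonymous (2026) | Wang & Zhang (2026) | This paper |
|---|---|---|---|
| Noise | fixed energy | Gaussian | fixed energy |
| Use of neighbors | overlapping windows | interpolation at one point | recurrence over nearby points |
| Error assumption | small at every level | small weighted total | arbitrary on under a quarter of each window |
| Conclusion | evaluation lower bound | $\widetilde\Theta(\sqrt d)$ levels | fault threshold and $\Theta(d/\log d)$ levels |

Daras et al. (2023, 2024) use consistency between Gaussian levels during training, including to learn denoisers below the noise level of the data.

Several ingredients are classical. Identity (4) is the three term recurrence of the Hamming scheme (Delsarte, 1973). Diaconis & Graham (1985) study the inversion of sums over translates of a subset of the cube. Our data are instead normalized means that can be wrong at most points. Lemma 11 reflects the standard vanishing of odd Krawtchouk polynomials at $d/2$. Recursive majorities form the quorum system of Kumar (1991). The sampler uses a monotone coupling in the style of Propp & Wilson (1996), and its final phase averages conditional moves over the posterior, as in discrete flow matching (Gat et al., 2024).

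## 6 CONCLUSION

Fixed energy denoisers behave like an error correcting code of relative distance one half. Adjacent pairs determine the nearby cleaner levels, while all even levels together can fail to identify the target. This gives exact thresholds for faults and erasures, and the optimal number of levels up to constants.

Three limitations remain. The polynomial in Theorem 3 has a large degree. Corollary 6 counts distinct levels, so the optimal number of evaluations at polynomial accuracy is located only between $d/\log d$ and $d\log d$. Finally, the two targets in Theorem 2(b) differ most at the lowest radii, and we do not know whether trusting those radii raises the threshold.

**Reproducibility statement.** The appendices contain all remaining proofs. They have not been machine checked.

## A THE QUERY PATTERN

Fix $1\le\ell<k<h$ and a point $x$. Put $g=k-\ell$, $\Gamma=\Gamma(\ell,k)$ and $S=3^{g+1}$. By (2), $8^{g+1}\le e^\Gamma$. The parameters $\alpha,\beta\in(0,1/2)$ are chosen in Appendix B.

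Let $\mathcal Y=\{y:\mathrm{Ham}(x,y)\equiv\ell \bmod 2\}$. The *trace* of $y\in\mathcal Y$ is
$$T_y=H_k(y)\cup H_{k+1}(y).$$
For a point $z$, let $\kappa(z)$ be the element of $\{k,k+1\}$ with the parity of $\ell+\mathrm{Ham}(x,z)$. Then
$$\{y\in\mathcal Y:z\in T_y\}=H_{\kappa(z)}(z).$$
Finally, put $\psi_{i,j}(y)=\mathbf 1\{y\in H_i(x),\ y_j\ne x_j\}$, so that
$$\sum_y\nu(y)\psi_{i,j}(y)=w_i(x)\,r_{i,j}(x).$$

**Lemma 7 (Sampled recurrence).** *In time polynomial in $d$, $S$, $1/\alpha$ and $1/\beta$, one can draw a set $Z_1$ of points within distance $g+1$ of $x$, and coefficients $\sigma_j$ supported on $Z_1$ with $\sum_z|\sigma_j(z)|\le S$, with the following property. With probability at least $1-\beta$, for all $y\in\mathcal Y$ and all $j$,*
$$\Big|\psi_{\ell,j}(y)-\psi_{\kappa(x),j}(y)-\sum_{z\in T_y}\sigma_j(z)\Big|\le\alpha. \tag{5}$$

*Proof.* Fix $y\in\mathcal Y$ and let $\chi_i$ be the indicator of $H_i(y)$. Separating the cases $y_j\ne x_j$ and $y_j=x_j$ gives
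$$\chi_{i+1}(x^j)=\psi_{i+2,j}(y)+\chi_i(x)-\psi_{i,j}(y).$$
Sum over $i=\ell,\ell+2,\dots,\kappa(x)-2$ to obtain
$$\psi_{\ell,j}(y)-\psi_{\kappa(x),j}(y)=\sum_i\big(\chi_i(x)-\chi_{i+1}(x^j)\big). \tag{6}$$
The radii on the right are distinct and lie in $[\ell,k]$.

Counting neighbors gives (4), and hence
$$\chi_{i-1}=\frac{d}{d-i+1}A\chi_i-\frac{i+1}{d-i+1}\chi_{i+1}.$$
For $i\le d/2$, the two fractions are at most $2$ and $1$. By downward induction, each $\chi_i$ with $\ell\le i\le k$ is a linear combination of the functions $A^a\chi_k$ and $A^a\chi_{k+1}$ with $a\le k-i$. The coefficients do not depend on $y$, and their absolute values sum to at most $3^{k-i}$. Substitution into (6) gives a combination of total weight at most $S$.

Each resulting term is the mean of $\chi_k$ or $\chi_{k+1}$ at the endpoint $z$ of an $a$ step random walk from $x$ or $x^j$. The term fixes the parity of $z$. It therefore either vanishes for all $y\in\mathcal Y$ or equals $\mathbb P(z\in T_y)$ for all $y\in\mathcal Y$. Discard the terms of the first kind.

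Choose a remaining term with probability proportional to its absolute coefficient and run its walk. This gives an unbiased estimator $\sigma\mathbf 1\{z\in T_y\}$ of (6), where $|\sigma|\le S$ and the law of $(\sigma,z)$ does not depend on $y$. For each $j$, average $\lceil2S^2\alpha^{-2}\log(d2^{d+1}/\beta)\rceil$ independent copies. Hoeffding's inequality and a union bound over $(y,j)$ give (5). □

Next build a tree with levels $\ell,\dots,k$, whose root has level $\ell$ and label $x$. Put $\theta_i=1-2i/d$. A node at level $i<k$ has $b_i$ children, where
$$b_\ell=\lceil8\theta_\ell^{-2}\log(2^d/\beta)\rceil,\qquad b_i=\lceil32\theta_i^{-3}\rceil\quad(i>\ell).$$
Each child's label is its parent's label with one independent uniform coordinate flipped. Let $Z_2$ be the set of leaf labels. For $i>\ell$ we have $b_i\le(2/\theta_i)^6\le e^{6\gamma_i}$, so there are at most $b_\ell e^{6\Gamma}$ leaves.

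A set *wins* at a leaf if it contains the leaf's label. It wins at an inner node if it wins at more than half of the children. It is *winning* if it wins at the root. By induction, two disjoint sets cannot both be winning.

**Lemma 8 (Majority of outward paths).** *With probability at least $1-\beta$, the set $Z_2\cap H_k(y)$ is winning for every $y\in H_\ell(x)$.*

*Proof.* Fix $y\in H_\ell(x)$. Let $p_i$ be the probability that $H_k(y)$ does not win at a node of level $i$, given that the node's label is in $H_i(y)$. Then $p_k=0$.

Suppose $p_{i+1}\le\theta_{i+1}/4\le\theta_i/4$. A child's label lies in $H_{i+1}(y)$ with probability $(1+\theta_i)/2$. So $H_k(y)$ wins at each child independently with probability at least $1/2+\theta_i/4$. Hoeffding's inequality gives $p_i\le\exp(-b_i\theta_i^2/8)$.

For $i>\ell$, this is at most $e^{-4/\theta_i}\le\theta_i/4$, which continues the induction. At the root it is at most $\beta2^{-d}$. Take a union bound over $y$. □

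Put $Z=\{x\}\cup Z_1\cup Z_2$. Let $\mathcal V$ be the union, over all pairs in $Z$, of the smallest subcube containing the pair. Then $|\mathcal V|\le4^{g+1}|Z|^2$, and every point of $\mathcal V$ is within distance $2g+2$ of $x$. We view $\mathcal V$ as an induced subgraph of the cube. Its points are obtained from $x$ by flipping sets of coordinates whose law does not depend on $x$.

**Lemma 9 (Connected traces).** *Any two points of $Z\cap T_y$ are joined by a path in $\mathcal V\cap T_y$.*

*Proof.* Let $z\ne z'$ lie in $T_y$, and consider the coordinates where they differ. If $z\in H_k(y)$, then $z'$ is at least as far from $y$ as $z$ is. So flipping some such coordinate moves $z$ away from $y$, into $H_{k+1}(y)$. If $z\in H_{k+1}(y)$, then likewise some such flip moves $z$ into $H_k(y)$. Either step stays in the subcube spanned by $z$ and $z'$ and brings $z$ closer to $z'$. Repeat. □

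## B PROOF OF THEOREM 3

Set
$$\beta=\frac\delta{16},\qquad \xi=\frac{\delta}{16d},\qquad M=\frac{(d+1)e^{3\Gamma}}\beta,\qquad \alpha=\frac{\xi}{3M}.$$
Appendix A gives a deterministic bound $n=N^{O(1)}$ on $|\mathcal V|$. Set
$$\tau=\frac{\xi}{3(S+1)nd},\qquad \eta=\frac{\xi\tau}{15(S+1)nM}.$$
All these parameters and their reciprocals are at most $N^{O(1)}$.

### B.1 The procedure

1. Draw the pattern of Appendix A. Query each $z\in\mathcal V$ at radius $\kappa(z)$, and convert the response to flip probabilities $\widehat r(z)\in[0,1]^d$. Put $\widehat\rho_j(z)=\widehat r_j(z)$ if $\kappa(z)=k+1$, and $\widehat\rho_j(z)=1-\widehat r_j(z)$ otherwise.

2. Find $u:\mathcal V\to[0,M]$ maximizing $\sum_zu(z)$ subject to
$$|u(z)\widehat\rho_j(z)-u(z^j)\widehat\rho_j(z^j)|\le2\eta\quad\text{on every edge of }\mathcal V. \tag{7}$$

3. Delete each edge for which one of the two products in (7) is below $\tau$. Let $\mathcal C$ be the winning connected component of the remaining graph.

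4. Compute
$$v_j=\mathbf 1\{x\in\mathcal C\}\,u(x)\widehat r_j(x)+\sum_{z\in\mathcal C}\sigma_j(z)u(z),\qquad \widetilde r=\frac{\ell\,v}{\sum_jv_j}.$$
Clip $\widetilde r$ to $[0,1]^d$ and return the corresponding mean.

If no component wins, or if $\sum_jv_j=0$, return the null value. Step 2 is a linear program of size $N^{O(1)}$, and $u=0$ is feasible. Responses can be rounded to $O(\log N)$ bits, with the rounding error absorbed into their soundness. The running time is therefore $N^{O(1)}$ for all responses, including faulty ones.

### B.2 A deterministic guarantee

Suppose $w_\ell(x)>0$. Let $\bar\nu=\nu/w_\ell(x)$ and $w(z)=\bar\nu(H_{\kappa(z)}(z))$.

**Lemma 10 (Recovery).** *Assume the conclusions of Lemmas 7 and 8. Assume also that*
$$\bar\nu\{y:\mathrm{Ham}(x,y)\le\ell+3g+3\}\le M, \tag{8}$$
$$w(z)\,\|\widehat r(z)-r_{\kappa(z)}(z)\|_\infty\le\eta\quad\text{for all }z\in\mathcal V. \tag{9}$$
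*Then $\|\widetilde r-r_\ell(x)\|_\infty\le\delta/4$.*

*Proof. The optimum dominates the true masses.* If $T_y$ meets $\mathcal V$, then $\mathrm{Ham}(x,y)\le k+1+2g+2=\ell+3g+3$. So $w\le M$ on $\mathcal V$ by (8). Define the flow on an edge by
$$\phi(z,z^j)=\bar\nu\{y\in\mathcal Y:z,z^j\in T_y\}.$$
By (3) and (9), both $w(z)\widehat\rho_j(z)$ and $w(z^j)\widehat\rho_j(z^j)$ are within $\eta$ of this flow. Hence $w$ is feasible in Step 2. Since $\widehat\rho\ge0$, the pointwise maximum of two feasible vectors is feasible. Optimality therefore gives $u\ge w$.

*Deleted edges carry little mass.* Since $u\ge w$, a deleted edge has flow at most $\tau+\eta\le2\tau$. Call $y\in\mathcal Y$ *cut* if $T_y$ contains both ends of a deleted edge. There are at most $nd/2$ edges, so
$$\bar\nu(\text{cut points})\le nd\tau<1. \tag{10}$$
If $y$ is not cut, Lemma 9 places $Z\cap T_y$ in a single component. If also $y\in H_\ell(x)$, that component is winning by Lemma 8. Such a $y$ exists because $\bar\nu(H_\ell(x))=1$. Thus $\mathcal C$ exists and is unique. It contains the nonempty set $Z\cap T_y$ for every uncut $y\in H_\ell(x)$.

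*The optimum is nearly proportional to the true masses on $\mathcal C$.* Consider a surviving edge $\{z,z'\}$, and let $a,a'\ge\tau$ be its two products in (7). Put $q=w/u\in[0,1]$ at its ends. Feasibility of $u$ and of $w$ gives
$$|a-a'|\le2\eta,\qquad |q(z)a-q(z')a'|\le2\eta.$$
Hence $|q(z)-q(z')|\le4\eta/\tau$. Summing along paths gives a number $c\in[0,1]$ with
$$|w(z)-cu(z)|\le4nM\eta/\tau\quad\text{for all }z\in\mathcal C. \tag{11}$$
If $\mathcal C$ is a single point, such a $c$ exists because $0\le w\le u$.

*The recurrence can be restricted to $\mathcal C$.* For $y\in\mathcal Y$, put
$$\Psi_j(y)=\mathbf 1\{x\in\mathcal C\}\,\psi_{\kappa(x),j}(y)+\sum_{z\in\mathcal C\cap T_y}\sigma_j(z).$$
The sum $\sum_{y\in\mathcal Y}\bar\nu(y)\Psi_j(y)$ is the expression for $v_j$ with $u$ replaced by $w$ and $\widehat r(x)$ replaced by $r_{\kappa(x)}(x)$. By (9) and (11), it differs from $cv_j$ by at most
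$$4(S+1)nM\eta/\tau+\eta\le\xi/3.$$
Now compare $\Psi_j(y)$ with $\psi_{\ell,j}(y)$ in three cases. Recall that $\psi_{\kappa(x),j}(y)\neq0$ forces $x\in T_y$.

- If $y$ is uncut and $Z\cap T_y$ meets $\mathcal C$, then $Z\cap T_y\subseteq\mathcal C$. The difference is at most $\alpha$ by (5). These points have total mass at most $M$.
- If $y$ is uncut and $Z\cap T_y$ misses $\mathcal C$, then $y\notin H_\ell(x)$. Both quantities vanish.
- If $y$ is cut, the difference is at most $S+1$.

Since $\sum_y\bar\nu(y)\psi_{\ell,j}(y)=r_{\ell,j}(x)$, these cases and (10) give
$$|cv_j-r_{\ell,j}(x)|\le\xi/3+\alpha M+(S+1)nd\tau=\xi.$$

*Normalization removes $c$.* Summing over $j$ gives $|c\sum_jv_j-\ell|\le d\xi\le\ell/2$. In particular, $c$ and $\sum_jv_j$ are positive. Therefore
$$|\widetilde r_j-r_{\ell,j}(x)|\le\frac{\ell\xi+d\xi}{\ell/2}\le4d\xi=\delta/4.$$
Clipping does not increase the error. □

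### B.3 Averaging over the query point

Let $X\sim P_\ell$. Since $\sum_xw_i(x)=B_i$,
$$\mathbb E\,\frac{w_i(X)}{w_\ell(X)}\le\frac{B_i}{B_\ell}.$$
For $i\le\ell$, this is at most one. For $\ell<i\le\min\{d,\ell+3g+3\}$,
$$\frac{B_i}{B_\ell}\le\prod_{a=\ell}^{i-1}\frac da\le\Big(\prod_{a=\ell}^{k}\frac da\Big)^3\le e^{3\Gamma}.$$
By Markov's inequality, (8) fails with probability at most $\beta$.

Suppose radii $k$ and $k+1$ are $\varepsilon$ sound. Given the past, the point $x$ and the pattern, Markov's inequality bounds the probability that (9) fails by
$$\frac{\sqrt d}{\eta\,w_\ell(x)}\sum_{z\in\mathcal V}w_{\kappa(z)}(z)\,\mathrm{err}_{\kappa(z)}(z). \tag{12}$$
Fix the sets of flipped coordinates that define the pattern. For each of them, $x\mapsto z$ is a bijection of $V$, and $\kappa=\kappa(z)$ is constant. Moreover, $\sum_zw_\kappa(z)\,\mathrm{err}_\kappa(z)\le\varepsilon B_\kappa$. The average of (12) under $P_\ell$ is thus at most $n\sqrt d\,e^{3\Gamma}\varepsilon/\eta$. This is at most $\beta$ when $\varepsilon\le N^{-C}$ and $C$ is large.

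Lemmas 7 and 8 each fail with probability at most $\beta$. After averaging over the pattern, the total failure probability is therefore bounded by a function $F(x)$ that does not depend on the past and satisfies $\mathbb EF(X)\le4\beta$. Put $F=1$ where $w_\ell=0$.

The normalized error of the returned mean is at most $\delta/2$ on success and at most $2$ always. Hence Definition 1 holds with $\mathrm{err}_\ell=\delta/2+2F$, whose mean is at most $\delta$. □

## C PROOF OF THEOREM 4

Reflection makes all radii $0,\dots,d$ available and $\varepsilon$ sound. Convert each response at radius $k$ to flip probabilities, and take its Euclidean projection $\widehat r$ onto the convex set in (1). This does not increase its Euclidean error. Thus a query $(x,k)$ satisfies
$$\mathbb E\big[\|\widehat r-r_k(x)\|_1\ \big|\ \text{the past}\big]\le\tfrac d2\,\mathrm{err}_k(x). \tag{13}$$

**The sampler.** Draw a bit $b$ with the law of the parity of $Y\sim\nu$, and an independent uniform point $X_0$. Let $\widehat K_0\in\{0,1\}$ be $b$ plus the parity of $X_0$, modulo two. Put $I=\lceil\frac d2\log\frac d\delta\rceil$.

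1. For $i=0,\dots,I-1$, query $(X_i,\widehat K_i)$. Then draw a uniform coordinate $J$ and a uniform $U\in(0,1)$. Set $X_{i+1}=X_i^J$. Set $\widehat K_{i+1}=\widehat K_i-1$ if $U<\widehat r_J$, and $\widehat K_{i+1}=\widehat K_i+1$ otherwise.

2. Start from $(x,k)=(X_I,\widehat K_I)$. While $k>0$, query $(x,k)$, choose one coordinate $j$ with probability $\widehat r_j/k$, flip it, and decrease $k$ by one. Output $x$.

The constraints (1) keep the radius in $\{0,\dots,d\}$. The sampler makes at most $I+d$ evaluations.

**The first phase.** For the analysis, draw $Y$ from $\nu$ conditioned on parity $b$, and put $K_0=\mathrm{Ham}(X_0,Y)$. Update $K_i$ by the same rule and with the same $J$ and $U$, using the exact vector $r_{K_i}(X_i)$.

The pair $(X_0,K_0)$ has law $2^{-d}w_k(x)$. This law is stationary, because for every $j$,
$$w_k(x^j)=w_{k+1}(x)\,r_{k+1,j}(x)+w_{k-1}(x)\big(1-r_{k-1,j}(x)\big).$$
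Here terms with a radius outside $\{0,\dots,d\}$ are zero. In particular, $X_i\sim P_k$ given $K_i=k$.

Let $D_i=\widehat K_i-K_i$. It is even and changes by at most two per step, so it cannot jump across zero. By the sum rule in (1), a radius $k$ has expected increment $1-2k/d$ under every projected response. Hence, conditionally on the past,
$$\mathbb E|D_{i+1}|=(1-2/d)\,|D_i|\qquad\text{if }D_i\ne0.$$
If $D_i=0$, the two radii separate with probability $\|\widehat r-r_{K_i}(X_i)\|_1/d$. By (13), the conditional mean of $|D_{i+1}|$ is then at most $\mathrm{err}_{K_i}(X_i)$. Stationarity gives
$$\mathbb E|D_{i+1}|\le(1-2/d)\,\mathbb E|D_i|+\varepsilon.$$
Since $|D_0|\le d$, we obtain
$$\mathbb P(D_I\ne0)\le\tfrac12\,\mathbb E|D_I|\le\delta/2+\varepsilon d/4.$$

**The second phase.** One exact step maps $P_k$ to $P_{k-1}$. Indeed, by (3) and (1),
$$\sum_jP_k(x^j)\frac{r_{k,j}(x^j)}k=\frac{w_{k-1}(x)}{kB_k}\sum_j\big(1-r_{k-1,j}(x)\big)=\frac{(d-k+1)\,w_{k-1}(x)}{kB_k}=P_{k-1}(x).$$
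So the exact descent from $(X_I,K_I)$ has law $P_k$ at radius $k$, given that it visits this radius. Its output has law $P_0=\nu$.

While the two descents agree, couple their next steps maximally. By (13), they first separate at radius $k$ with probability at most $\varepsilon d/(4k)$. The total variation error is therefore at most
$$\frac\delta2+\frac{\varepsilon d}4\,(2+\log d)\le\delta+\varepsilon d\log d.\qquad\square$$

## D PROOF OF THEOREM 2

For part (a), apply Corollary 5 with $t_\ell=t$ for $\ell\le h-2t$, and $t_\ell=0$ for the $2t$ largest radii. By (2), every weight $\Gamma(\ell,\ell+2t_\ell-1)$ is at most $4t\log d$.

For part (b), let $d=2h$. Let $\nu_\pm$ be uniform on the even points $y$ with $y_1\cdots y_h=\pm1$.

**Lemma 11 (Even radii are blind).** *Let $1\le k\le h$. For either target and every $x$, we have $m_k(x)=m_k^0(x)$ if $k$ is even. If $k$ is odd, then*
$$\|m_k(x)-m^0_k(x)\|_\infty\le\frac{2}{B_k}\binom{h-1}{(k-1)/2}\le\frac2{\sqrt{B_k}}.$$

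*Proof.* If $H_k(x)$ consists of odd points, the denoiser is null by convention. Otherwise, the set $E$ of flipped coordinates is uniform among the $k$ element sets for which $a(E)=|E\cap\{1,\dots,h\}|$ has a prescribed parity.

Suppose $k$ is even. The constraint is preserved by permutations within each half and by exchanging the halves. These maps act transitively on coordinates, so every flip probability equals $k/d$.

Suppose $k$ is odd. Writing $[\zeta^k]$ for coefficient extraction, we have, for $j\le h$,
$$\sum_{|E|=k}(-1)^{a(E)}=[\zeta^k](1-\zeta^2)^h=0,$$
$$\sum_{|E|=k,\ j\in E}(-1)^{a(E)}=-[\zeta^{k-1}](1+\zeta)(1-\zeta^2)^{h-1}=\pm\binom{h-1}{(k-1)/2}.$$
Hence $r_{k,j}(x)=k/d\pm\binom{h-1}{(k-1)/2}/B_k$. By (1), coordinates in the second half have the opposite deviation. Finally,
$$\binom{h-1}{(k-1)/2}^2\le\binom{d-2}{k-1}\le B_k.\qquad\square$$

Define the interface as follows. All even radii, and the $2t$ largest radii, return the null value. Classify each remaining radius $2i+1$ by the residue of $i$ modulo $t=2f+s$.

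- For $f$ residues, return the exact denoiser of $\nu_+$.
- For $f$ other residues, return the exact denoiser of $\nu_-$.
- For the last $s$ residues, the radius is missing.

The even radii are exact for both targets. The $2t$ largest radii satisfy $d/4\le k\le d/2$, so $B_k\ge(d/k)^k\ge2^{d/2}$. By Lemma 11, their normalized error is at most $2^{1-d/4}$ at every point.

Any $2t$ consecutive radii contain $t$ odd radii, whose residues are distinct. For either target, at most $f$ of them are faulty and at most $s$ are missing. The interface is therefore admissible for both.

An algorithm receives the same parity input and the same responses in the two cases, so it has one output law. The targets are at total variation distance one, and the triangle inequality finishes the proof. □

**Remark 12 (Required accuracy).** For even $d\ge10$, we have $B_k\ge d^2$ when $3\le k\le h$. Lemma 11 then shows that null responses at all radii are $2/d$ sound for both targets. Sampling every target with error below $1/2$ therefore requires $\varepsilon<2/d$.

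## E GAPS BETWEEN AVAILABLE RADII

The following argument is the sparse and dense dichotomy of Xun & Price (2026) and Anonymous (2026), applied to a fixed set of radii.

**Lemma 13 (Cost of a gap).** *Let $\mathcal K$ be the set of available radii. Suppose an open subinterval of $[0,(d-1)\log2]$ of length $\Delta$ contains no value $\log B_k$ with $k\in\mathcal K$. Suppose also that an algorithm with at most $R\ge1$ evaluations samples every target within total variation $1/4$ whenever the radii in $\mathcal K$ are $1/R$ sound. Then $e^{\Delta/4}\le2(d+4)R$.*

*Proof.* Let $\mu$ be the midpoint of the interval and put $n=\lceil2^{d-1}e^{-\mu}\rceil$. Let $\nu$ be the empirical measure of $n$ independent uniform even points. A shell of even points with radius $k$ contains $\lambda_k=nB_k/2^{d-1}$ of these codewords on average.

Each $k\in\mathcal K$ is either dense, with $\lambda_k\ge e^{\Delta/2}$, or sparse, with $\lambda_k\le2e^{-\Delta/2}$. The sparse bound also holds for $k=0$. Return null responses at dense radii and exact responses at the others.

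Given that a shell contains $a\ge1$ codewords, they are independent and uniform on it. Their mean then has expected squared distance at most $d/a$ from the null value, while $P_k(x)=a/(nB_k)$. Summing over the $2^{d-1}$ centers of even shells gives
$$\mathbb E_\nu\,\mathbb E_{X\sim P_k}\|m_k(X)-m_k^0(X)\|_2^2\le d/\lambda_k.$$
By Jensen's and Markov's inequalities, all available radii are $1/R$ sound except with probability $dRe^{-\Delta/4}$. So the algorithm outputs a codeword with probability at least $\frac34(1-dRe^{-\Delta/4})$.

Now run the algorithm with the same randomness and only null responses. This run is independent of the codewords. Except with probability $2(R+1)e^{-\Delta/2}$, it queries no occupied sparse shell and its output is not a codeword. In that event the real run is identical to it. Hence
$$\tfrac34\big(1-dRe^{-\Delta/4}\big)\le2(R+1)e^{-\Delta/2}\le4Re^{-\Delta/4},$$
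which gives the claim. □
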